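# Population Credentials: How Few Cases per Task Can Authorize Reuse on Unseen Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

CARVE (Zhang et al., 2026) authorizes a stored specialist for one task family at a time. Reliably recognizing a gain of $\gamma$ among $J$ specialists then takes $\Theta(\gamma^{-2}\log(J/\delta))$ paired cases. We determine how far the number of cases per family can fall when evidence from $K$ families is pooled. The library is fixed, losses are bounded, and the families are independent draws from one population, each supplying the same number of cases. The validator must avoid specialists that harm more than an $\varepsilon$ fraction of the population. It must approve a specialist whenever one gains $\gamma$ on all but an $\eta\le\varepsilon/4$ fraction. For $K\ge32\log(J/\delta)/\varepsilon$, we prove a lower bound on the cases per family and match it up to universal constants. For $\eta=0$, the required number has order
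$$\frac{\log(1/\varepsilon)}{\sqrt\gamma}+\frac{\log^4(1/\varepsilon)}{\gamma^2\log^3\!\big(K/\log(J/\delta)\big)}.$$
The exponent of $1/\gamma$ can therefore fall from $2$ to $1/2$, and no further. We also determine the leading constant when $\eta=0$, $\gamma\to0$, $K\to\infty$, $\varepsilon=K^{-\beta}$ and $\log(J/\delta)=K^{o(1)}$. It is given by a planar obstacle problem. It agrees with the Ingster–Donoho–Jin detection boundary for large $\beta$ and has order $\beta^4$ for small $\beta$, where that boundary is zero.

## 1 Introduction

An operator who holds a frozen base policy and a library of specialists needs evidence before serving a specialist. Zhang et al. (2026) obtain that evidence locally, by comparing each specialist with the base on cases from the arriving task family. Their Theorem 2 gives the number of cases needed. The resulting credential covers only the evaluated family, so each new circuit requires a new evaluation.

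Data barriers can limit the cases available from one family even when many families can be evaluated. One may then ask whether a broad, shallow record can authorize a specialist for families that have not yet arrived. A direct approach runs a local gate on every recorded family and counts the failures. Certifying a harmed fraction of at most $\varepsilon$ in this way uses order $\gamma^{-2}\log(1/\varepsilon)$ cases per family. Averaging across families does not solve the problem, because large gains on some families can hide harm on others.

We call such an authorization a population credential and determine the evidence it requires. Our contributions are:

- **A lower bound that is tight up to constants.** Once the record is large enough for a credential to be possible, we determine the joint dependence on the gain, harmed fraction, tolerated exceptions, number of families, library size and confidence.
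- **A floor for arbitrarily broad records.** No number of families reduces the cases per family below order $\gamma^{-1/2}\log(1/\varepsilon)$. If an $\varepsilon/4$ fraction of exceptions must be tolerated, the floor is $\gamma^{-1}\log(1/\varepsilon)$.
- **An exact boundary for records of polynomial size.** With no tolerated exceptions and vanishing gain, we characterize the leading constant and evaluate it in closed form on two ranges.

## 2 Reuse across a population of families

### 2.1 Ledgers and population credentials

Fix a base $M_0$, specialists $M_1,\dots,M_J$, and a loss $\ell\in[0,1]$. A family is a distribution $P$ over cases. The gain of specialist $j$ is $\Delta_j(P)=\mathbb E_{Z\sim P}[\ell(M_0,Z)-\ell(M_j,Z)]$, and $\Delta_0=0$. A population $\Pi$ is a distribution over families.

A ledger contains $K$ independent families from $\Pi$ and $n$ independent cases from each. A validator, which may be randomized, learns about $\Pi$ only through the losses of all models on these cases. It selects $\hat j\in\{0,\dots,J\}$. We require
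$$\Pr\Big[\Pi(\Delta_{\hat j}<0)\le\varepsilon\ \text{ and }\ \Big(\max_{1\le j\le J}\Pi(\Delta_j\ge\gamma)\ge1-\eta\ \Longrightarrow\ \hat j\ne0\Big)\Big]\ge1-\delta.\tag{1}$$
When $\Pi$ is a single family, this is the reliable-reuse requirement of Zhang et al. In general, the selected model can serve a new family from $\Pi$ without local evaluation, and it harms that family with probability at most $\varepsilon+\delta$.

Throughout, $0<\gamma,\delta,\varepsilon\le1/4$ and $0\le\eta\le\varepsilon/4$. Let $n^\star$ be the least $n$ for which (1) can be met for every library, uniformly over populations. Define
$$N=\frac K{\log(J/\delta)},\qquad k=\log N,\qquad L=\log\frac1\varepsilon,\qquad \lambda=\min\Big\{k,\ \log\frac1\eta\Big\},$$
with $\lambda=k$ when $\eta=0$. Logarithms are natural.

### 2.2 Cases needed per family

**Theorem 1 (Cases for a population credential).** *If $N<1/(24\varepsilon)$, no $n$ suffices. If $N\ge32/\varepsilon$, then, with universal constants,*
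$$n^\star=\Theta\Big(\frac L{\sqrt\gamma}+\frac{L^2}{\gamma\lambda}+\frac{L^4}{\gamma^2\lambda^2k}\Big).\tag{2}$$

Proof sketch. Randomized rounding reduces the problem to separating two convex sets of binomial mixtures. By duality, a validator yields a polynomial that is at most $1$ where the gain is at least $\gamma$ and is of order $1/\varepsilon$ at a harmful gain. The tolerance $\eta$ limits its size on $[0,1]$, and the ledger size limits its growth off the real line. Two harmonic-measure estimates then give the lower bound. A Chebyshev polynomial composed with a polynomial ramp attains it. Appendix A.2 gives the proof.

### 2.3 The leading constant

Write $z=x+iy$ and $x_\pm=\max\{\pm x,0\}$. Define
$$V(x)=\min_{1\le\mu\le2}\Big\{\frac1\mu+(\mu-1)x_+^2\Big\}=\begin{cases}\frac12+x_+^2,&x\le\frac12,\\[2pt] 1-(1-x)_+^2,&x\ge\frac12.\end{cases}\tag{3}$$
Let $\mathcal U_R$ be the set of continuous subharmonic functions $u$ on $\mathbb C$ such that
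$$u(z)\le y^2+V(x)\ \text{ for }|z|\le R,\qquad u\le0\ \text{ on }[-R,0].$$
For $0<a\le1$, set $U(a)=\inf_{R>1}\sup_{u\in\mathcal U_R}u(a)$. This obstacle problem contains no statistical parameters.

**Proposition 2 (Shape of the envelope).** *The function $U$ is a continuous, strictly increasing bijection of $(0,1]$. It equals $2a-a^2$ for $a\ge1/2$ and exceeds $2a-a^2$ for $a<1/2$. For some $a_0<1/2$, it equals $\frac12+a^2$ on $[a_0,\frac12]$.*

**Theorem 3 (Exact boundary).** *Let $\eta=0$ and fix $\beta\in(0,1)$. Suppose $K\to\infty$, $\gamma\to0$ at any rate, $\varepsilon=K^{-\beta+o(1)}$ and $\log(J/\delta)=K^{o(1)}$. Then*
$$n^\star=\big(2\rho(\beta)+o(1)\big)\frac{\log K}{\gamma^2},\qquad \rho(\beta)=\big(U^{-1}(\beta)\big)^2.$$
*Moreover, $\rho(\beta)=\Theta(\beta^4)$ on $(0,1)$, and for some $\beta_0<3/4$,*
$$\rho(\beta)=\beta-\tfrac12\ \text{ on }[\beta_0,\tfrac34],\qquad \rho(\beta)=\big(1-\sqrt{1-\beta}\big)^2\ \text{ on }[\tfrac34,1).$$

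Proof sketch. The dual statistic has magnitude $O(K)$, and it has variance $O(K)$ on families that gain at least $\gamma$. Hölder's inequality turns these two bounds into the obstacle, so the rescaled log-modulus of its mean is a competitor for $U$. Conversely, we approximate a competitor by logarithms of entire functions, take high powers, and construct a statistic with approximately that mean. Appendices A.3 and A.4 give the proofs.

## 3 Comparison with separate validation

The following table specializes Theorem 1.

| Ledger, with $N\ge32/\varepsilon$ | Tolerated exceptions | Order of $n^\star$ |
|---|---|---|
| $N$ polynomial in $1/\varepsilon$ | any $\eta\le\varepsilon/4$ | $L/\gamma^2$ |
| any $N$ | $\eta=\varepsilon/4$ | $L/\gamma+L^2/(\gamma^2k)$ |
| any $N$ | $\eta=0$ | $L/\sqrt\gamma+L^4/(\gamma^2k^3)$ |
| $k\ge L/\sqrt\gamma$ | $\eta=0$ | $L/\sqrt\gamma$ |

**Ledgers of polynomial size.** Running a local gate on each family has the optimal order in the first row. The constant is more delicate. The curve $(1-\sqrt{1-\beta})^2$ is the familiar boundary for a test based on the single worst observation. Proposition 2 and Theorem 3 show that it is optimal exactly when $\beta\ge3/4$.

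**Larger ledgers.** Library size and confidence enter only through $N$, so they can be paid for with more families at a fixed number of cases per family. Reaching the floor $L/\sqrt\gamma$ requires both $\log N$ and $\log(1/\eta)$ to be $\Omega(L/\sqrt\gamma)$. The savings concern cases per family and do not imply a smaller total $nK$.

## 4 Related Works

The closest result is due to Carpentier et al. (2021), who use Chebyshev polynomials to estimate the smallest of many Gaussian means. Their minimax rate corresponds, in our notation, to the term $L^4/(\gamma^2k^3)$. Tian et al. (2017) and Vinayak et al. (2019) estimate a binomial mixing distribution in Wasserstein distance at rates $1/n$ and $1/\sqrt{n\log K}$. Those rates correspond to the second row of the table with constant $\varepsilon$. Theorem 1 adds the $\gamma^{-1/2}$ floor and the dependence on $\eta$ that connects the two regimes. Theorem 3 determines a leading constant, whereas these earlier results determine orders. Our Lemma 6 uses the generating-function idea of Vinayak et al. (2019, Lemma 4.4) and avoids their factor $n+1$.

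Ingster (1997) and Donoho and Jin (2004) determine the detection boundary for sparse Gaussian mixtures whose remaining means equal the null value exactly. It is $(\beta-\frac12)_+$ for $\beta\le3/4$ and $(1-\sqrt{1-\beta})^2$ otherwise. Here the remaining gains are arbitrary and can mask harm. Zhao et al. (2019) study the loss of power caused by such conservative nulls. To our knowledge, the exact boundary under this masking has not been determined before.

Schnitzer et al. (2026) certify a policy on unseen tasks by combining confidence bounds computed separately for each task. Polyanskiy and Wu (2019) develop the combination of convex duality and complex analysis that our lower bounds follow. The planted-specialist step in Lemma 4 is taken from Zhang et al. (2026).

## 5 Conclusion

Pooling families can replace the $\gamma^{-2}$ cost of local validation by $\gamma^{-1/2}$ cases per family, and no ledger permits a smaller order. That improvement requires exponentially many families and almost no exceptions. For ledgers of size polynomial in $1/\varepsilon$, pooling changes only the constant. The results assume independent families, a fixed library and equal, predetermined case counts. We have no closed form for $\beta_0$ or for $\rho$ below $\beta_0$.

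## A Proofs

### A.1 Reduction to binomial mixtures

Let $Q_G$ be the law of a $\mathrm{Bin}(n,p)$ count with $p\sim G$, and write $\mathbb E_p$ when $p$ is fixed. For a gap $\gamma\le1/2$, put $p_0=(1-\gamma)/2$. Call $G$ *good* if $G([0,p_0])\ge1-\eta$, and *$\varepsilon$-harmful* if $G((\frac12,1])>\varepsilon$. With $H^2(Q,Q')=\sum_i(\sqrt{Q(i)}-\sqrt{Q'(i)})^2$, define
$$h(\gamma,\varepsilon)=\inf\{H^2(Q_{G_0},Q_{G_1}):G_0\text{ good},\ G_1\ \varepsilon\text{-harmful}\}.$$

We use three standard facts. For any event $A$ and statistic $\phi$,
$$\big|\sqrt{Q(A)}-\sqrt{Q'(A)}\big|\le H,\qquad(\mathbb E_Q\phi-\mathbb E_{Q'}\phi)^2\le2H^2(\mathbb E_Q\phi^2+\mathbb E_{Q'}\phi^2).\tag{4}$$
If $g$ is a polynomial of degree at most $d$ and $\|g\|=\max_{[0,1]}|g|$, Bernstein's growth inequality gives
$$|g(z)|\le\|g\|\max_\pm\big|2z-1\pm2\sqrt{z^2-z}\big|^d.\tag{5}$$
If $v$ is subharmonic and $v\le1$ on the closed unit disc, then on that disc
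$$v\le0\text{ on }[-1,1]\ \Rightarrow\ v(z)\le2|z|,\qquad v\le0\text{ on }[-1,0]\ \Rightarrow\ v(z)\le2\sqrt{|z|}.\tag{6}$$
The first implication holds because the arc of a half-disc has harmonic measure at most $\frac4\pi\arctan|z|$. The second follows by applying the first to $v(-z^2)$.

**Lemma 4.** *If $Nh(\gamma,\varepsilon)\ge2$, then $n$ cases suffice. If $n$ cases suffice, then $Nh(2\gamma,2\varepsilon)\ge\frac14$ and $Kh(\gamma,2\varepsilon)\ge\frac14$.*

*Proof.* For each case and specialist, draw a bit with mean $(1-\ell(M_0,Z)+\ell(M_j,Z))/2$. Within a family, the count for specialist $j$ is binomial with $p=(1-\Delta_j)/2$.

Le Cam (1986, Section 16.4) shows that two convex sets of laws at squared Hellinger distance at least $h$ admit a test on $K$ samples with both worst-case errors at most $e^{-Kh/2}$. Apply this test to each specialist. Select the first one classified as good, or the base if there is none. The failure probability is at most $Je^{-Kh/2}\le\delta$.

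For the converse, take a good $G_0$ and a $2\varepsilon$-harmful $G_1$. The mixture $G_2=(G_0+G_1)/2$ is $\varepsilon$-harmful, and
$$\mathrm{KL}(Q_{G_0}\|Q_{G_2})\le\chi^2(Q_{G_0}\|Q_{G_2})\le H^2(Q_{G_0},Q_{G_1}).$$

For the first bound, use the gap $2\gamma$. Give the base constant loss $\frac12$ and the specialists independent $\mathrm{Bernoulli}(p_j)$ losses, so that $\Delta_j=\frac12-p_j$. When all $p_j$ are drawn independently from $G_2$, every specialist is unacceptable. Hence some $j^\star\ge1$ is selected with probability at most $\delta/J$. When $p_{j^\star}$ is instead drawn from $G_0$, it must be selected with probability at least $1-\delta$. Counts are sufficient, so data processing gives
$$KH^2(Q_{G_0},Q_{G_1})\ge(1-\delta)\log(J/\delta)-\log2\ge\tfrac14\log(J/\delta).$$

For the second bound, draw $Z\sim\mathrm{Bernoulli}(p)$, give every specialist loss $Z$, and give the base loss $1-Z$. Then $\Delta_j=1-2p$. The same argument, applied to the event $\hat j\ne0$, gives $KH^2\ge\frac14\log(1/\delta)\ge\frac14$. ∎

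**Lemma 5.** *Suppose $h(\gamma,2\varepsilon)\ge\tau>0$, and let $p_1\in(\frac12,1]$. There is a statistic $\phi$ of the count with $|\phi|\le4/\tau$ whose mean $g(p)=\mathbb E_p\phi$ satisfies*
$$g\ge0\text{ and }\eta g\le1\text{ on }[0,1],\qquad g\le1\text{ on }[0,p_0],\qquad g(p_1)=\frac1{3\varepsilon}.$$
*Also $\mathrm{Var}_p\,\phi\le4/\tau$ for $p\le p_0$.*

*Proof.* For any two laws,
$$H^2(Q,Q')\le\sum_i\frac{(Q(i)-Q'(i))^2}{Q(i)+Q'(i)}=\max_{|\psi|\le1}\big[2(\mathbb E_{Q'}\psi-\mathbb E_Q\psi)-\mathbb E_Q\psi^2-\mathbb E_{Q'}\psi^2\big].$$
Let $Q$ range over good mixtures, and let $Q'$ range over mixtures with mixing law $(1-3\varepsilon)G+3\varepsilon\delta_{p_1}$. Both sets are compact and convex. The bracket is affine in $(Q,Q')$ and concave in $\psi$. By the minimax theorem, one $\psi$ makes it at least $\tau$ for all pairs.

Put $f(p)=\mathbb E_p\psi$, $I=\min_{[0,1]}f$ and $A=3\varepsilon(f(p_1)-I)$. Take $G$ to be a point mass at a minimizer of $f$. Every good $G_0$ then satisfies
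$$2\Big(A-\int(f-I)\,dG_0\Big)\ge\tau+\mathbb E_{Q_{G_0}}\psi^2.$$
Thus $A\ge\tau/2$, $\int(f-I)\,dG_0\le A$ and $\mathbb E_{Q_{G_0}}\psi^2\le2A$. Set $\phi=(\psi-I)/A$. The claims follow by taking $G_0=\delta_p$ for $p\le p_0$, and $G_0=(1-\eta)\delta_0+\eta\delta_p$ for arbitrary $p$. ∎

**Lemma 6.** *If a real polynomial $g$ has degree at most $d\le n/2$, the statistic $\phi$ with $\mathbb E_p\phi=g(p)$ for all $p$ satisfies $|\phi|\le4e^{2d^2/n}\|g\|$.*

*Proof.* We have $\phi(0)=g(0)$ and $\phi(n)=g(1)$. For $0<j<n$, put $t=j/n$, $u=te^{i\alpha}$ and $v=1-t$. Then $\phi(j)\binom njt^j(1-t)^{n-j}$ is the $j$th Fourier coefficient in $\alpha$ of $(u+v)^ng(u/(u+v))$.

At $z=u/(u+v)$, the expression inside the modulus in (5) is $(\sqrt u\pm i\sqrt v)^2/(u+v)$. With $s=2\sqrt{t(1-t)}\sin(\alpha/2)$, we have $|\sqrt u\pm i\sqrt v|^2=1\pm s$ and $|u+v|^2=1-s^2$. Hence
$$\big|(u+v)^ng\big(\tfrac u{u+v}\big)\big|\le\|g\|(1-s^2)^{(n-d)/2}(1+|s|)^d\le\|g\|\,e^{2d^2/n-ns^2/8}.$$
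Since $|\sin(\alpha/2)|\ge|\alpha|/\pi$ on $[-\pi,\pi]$, the average of $e^{-ns^2/8}$ is at most $\sqrt{\pi/(2nt(1-t))}$. Divide by the standard bound $\binom njt^j(1-t)^{n-j}\ge(8nt(1-t))^{-1/2}$ and use $\sqrt{4\pi}<4$. ∎

### A.2 Proof of Theorem 1

The pair $\delta_0$ and $(1-3\varepsilon)\delta_0+3\varepsilon\delta_1$ gives $h(2\gamma,2\varepsilon)\le6\varepsilon$. By Lemma 4, $N\ge1/(24\varepsilon)$ is necessary.

Now assume $N\ge32/\varepsilon$, so that $L\le\lambda\le k$. With $B=L^2/(\gamma\lambda)$, the claimed order is $L/\sqrt\gamma+B+B^2/k$.

**Extract a polynomial from the validator.** Suppose $n$ cases suffice. Apply Lemmas 4 and 5 with gap $2\gamma$, so that $p_0=\frac12-\gamma$, and take $p_1=\frac12+\gamma$. We obtain $|\phi|\le16N\le e^{2k}$ and a polynomial $g$ of degree at most $n$ with
$$\|g\|\le e^{2\lambda},\qquad|g|\le1\text{ on }[0,p_0],\qquad\log g(p_1)\ge L/5.$$
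Rescaling (5) to $[0,p_0]$ gives $L/5\le n\operatorname{arccosh}(1+16\gamma)\le6n\sqrt\gamma$. This proves the first term.

**Bound its growth near the good interval.** Put $w=\min\{k,n\}$, $d=\sqrt{nw}$ and $\sigma=\frac18\sqrt{w/n}$. Consider the complex disc $|p-p_0|\le\sigma$. If $k\le n$, then on this disc
$$|g(p)|\le e^{2k}(|p|+|1-p|)^n\le e^{2k+5n(\operatorname{Im}p)^2}\le e^{3k}.$$
If $k>n$, then (5) gives $|g(p)|\le e^{2\lambda+n}$. In both cases $\log|g|\le2\lambda+3w$ on the disc, and $\log|g|\le2\lambda$ on its real diameter.

For $r\le\sigma$, the first part of (6) gives $\log|g|\le2\lambda+48dr$ on $|p-p_0|\le r$. If also $r\ge2\gamma$, the second part gives
$$L/5\le2(2\lambda+48dr)\sqrt{2\gamma/r}.\tag{7}$$

**Convert growth into cases.** Take $r=3200\gamma\lambda^2/L^2$, so that $r\ge2\gamma$ and $\lambda/r=B/3200$.

- If $r\le\sigma$, then (7) gives $d\ge\lambda/(24r)$.
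- If $r>\sigma$ and $k\le n$, then $d=k/(8\sigma)\ge\lambda/(8r)$.
- If $r>\sigma$ and $k>n$, then $r>1/8$. Hence $B\le160L/\sqrt\gamma=O(n)=O(d)$.

In every case $d=\Omega(B)$. Since $n\ge d$ and $nk\ge d^2$, the lower bound follows.

**Handle small ledgers by a local gate.** For the upper bound, it suffices by Lemma 4 to show $h(\gamma,\varepsilon)\ge2/N$. Here $p_0=(1-\gamma)/2$. Fix a large universal constant $C_0$, and first suppose $k\le C_0L$.

Take $n=\lceil8\gamma^{-2}\log(8/\varepsilon)\rceil=O(B^2/k)$. By Hoeffding's inequality, the count exceeds $n(\frac12-\frac\gamma4)$ with probability at most $3\varepsilon/8$ under a good law and at least $3\varepsilon/4$ under a harmful law. Then (4) gives $h\ge\varepsilon/16\ge2/N$.

**Construct a ramp.** Now suppose $k>C_0L$. Let $T_D$ be the Chebyshev polynomial of odd degree $D\le2/\gamma$, and set
$$q(p)=1+\int_0^{p-p_0}\frac{T_D(v)^2}{Dv^2}\,dv.$$
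On $[-1,1]$ we have $|T_D(v)|=|\sin(D\arcsin v)|$. The integrand is therefore at most $\min\{D,1/(Dv^2)\}$, and it is at least $2D/5$ for $0\le v\le1/D$. Thus $q$ is an increasing polynomial of degree less than $2D$. It maps $[0,p_0]$ into $[-1,1]$ and $[\frac12,1]$ into $[1+D\gamma/5,3]$.

**Amplify the ramp.** We construct a polynomial $g\ge0$ on $[0,1]$, of degree $d=O(L/\sqrt\gamma+B)$, such that
$$\|g\|\le e^{k/4},\qquad\int g\,dG_1-\int g\,dG_0\ge1\tag{8}$$
for all good $G_0$ and $\varepsilon$-harmful $G_1$.

If $\lambda\le C_0L$, take an odd $D\in[1/\gamma,2/\gamma]$ and
$$g(p)=\frac8{3\varepsilon}\Pr\Big[\mathrm{Bin}\Big(m,\frac{q(p)+1}4\Big)>0.525m\Big].$$
For a suitable $m=O(L)$, the probability is at most $\varepsilon/8$ on $[0,p_0]$ and at least $3/4$ on $[\frac12,1]$. Hence $\int g\,dG_0\le1$ and $\int g\,dG_1\ge2$. The degree is $O(L/\gamma)=O(B)$, and $\|g\|\le3/\varepsilon\le e^{k/4}$.

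If $\lambda>C_0L$, let $D$ be the least odd integer at least $C_0^2L^2/(\gamma\lambda^2)$. Then $D\le2/\gamma$. Take
$$m=\lceil4L/\sqrt{D\gamma}\rceil,\qquad g=T_m(q)^2.$$
Since $m\le4\lambda/C_0+1$, we have $\|g\|\le36^m\le e^{\lambda/4}$. Thus $\int g\,dG_0\le1+\eta e^{\lambda/4}\le2$. The inequality $T_m(1+s)\ge\frac12e^{m\sqrt s}$ for $0\le s\le1$ gives $g\ge3/\varepsilon$ on $[\frac12,1]$, which proves (8). The degree is at most $4mD=O(L\sqrt{D/\gamma})=O(L/\sqrt\gamma+B)$.

**Estimate the polynomial.** Take $n=\lceil2d+16d^2/k\rceil$. Lemma 6 gives $|\phi|\le4N^{3/8}$. By (4) and (8), $h\ge1/(64N^{3/4})$, which is at least $2/N$ for large $C_0$. Finally, $L^2/(\gamma k)\le B$, so $n=O(L/\sqrt\gamma+B+B^2/k)$. ∎

### A.3 Proof of Proposition 2

**Evaluate the ends.** The function $u_0(z)=y^2+1-(1-x)_+^2$ belongs to every $\mathcal U_R$ and equals the obstacle for $x\ge\frac12$. Thus $U(a)\ge2a-a^2$, with equality for $a\ge\frac12$. Every competitor is at most $2$ on the unit disc, so (6) gives $U(a)\le4\sqrt a$.

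**Rescale a competitor.** Let $u\in\mathcal U_R$ and $0<c<1$. By (3), $c^2u(z/c)\in\mathcal U_{cR}$. Hence $U(cb)\ge c^2U(b)$.

For $b<1$, choose a smooth $\chi\ge0$ with compact support in $(0,1)$, $\chi(b)>0$ and $\chi''\ge-2$. On that support $V(cx)<V(x)$. Therefore $u(cz)+t(y^2+\chi(x))\in\mathcal U_R$ for some $t>0$ independent of $u$ and $R$. It follows that $U(b)>U(cb)$. Together with $U(b)\le V(b)<1=U(1)$, these inequalities prove strict monotonicity and continuity.

**Perturb the explicit competitor.** The gap between the obstacle and $u_0$ is $2(\frac12-x)^2$ for $0\le x\le\frac12$, and at least $\frac12+2x_-$ for $x<0$. Also $u_0(x)\le-2|x|$ on the negative axis.

Suppose $\omega\ge0$ is continuous and subharmonic, vanishes near $0$, and satisfies $\omega\le C(1+x_-)$. For any $b'<\frac12$ and all small $t>0$, the function $u_0+t\omega$ then satisfies both constraints in the half-plane $x\le b'$.

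Given $a<b<\frac12$, take $\omega=(\log|1-e^{-z}|+A(b-x))_+$ with $A$ large. It has these properties, is positive at $a$, and vanishes for $x\ge b'=b+(\log2)/A$, where $b'<\frac12$. Thus $U(a)>2a-a^2$.

**Touch the obstacle below one half.** Put $v=e^{-4z}$ and $\Lambda(z)=\log|v(1-v)(1+v)^5|$. For $x\ge\frac14$ we have $((1+|v|)/(1-|v|))^2<5$. So $\Lambda$ increases with $\cos(\arg v)$, which gives $\Lambda(x+iy)\le\Lambda(x)$. On the real half-line $x\ge\frac14$, we have $\Lambda'\le-1$ and $\Lambda''$ is bounded.

For $a<\frac12$ close to $\frac12$, define $t$ and $\theta$ by
$$t|\Lambda'(a)|=4(\tfrac12-a),\qquad t(\Lambda(a)-\theta)=2(\tfrac12-a)^2.$$
Then $t\to0$ as $a\to\frac12$. The function $2(\frac12-x)^2-t(\Lambda(x)-\theta)$ is therefore convex for $x\ge\frac14$. It has a double zero at $a$, so it is nonnegative there. In particular, $\theta\ge\Lambda(\frac12)$.

Consequently, $u=u_0+t(\Lambda-\theta)_+$ equals $u_0$ for $x\ge\frac12$, respects the obstacle for $\frac14\le x\le\frac12$, and touches it at $a$. For $x\le\frac14$, apply the preceding step to the majorant $\omega=(\Lambda-\Lambda(\frac12))_+$. Thus $u$ belongs to every $\mathcal U_R$, and $U(a)=\frac12+a^2$. ∎

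### A.4 Proof of Theorem 3

Fix $a\in(0,1)$ and put
$$\kappa=\log K,\qquad n=\lceil2a^2\kappa/\gamma^2\rceil,\qquad\sigma=\sqrt{\kappa/(2n)},\qquad p_0=(1-\gamma)/2.$$
Then $\sigma\to0$, $\sigma\le\gamma/(2a)$ and $\sigma\sim\gamma/(2a)$. We write $\mathbb E_\xi$ and $\Pr_\xi$ for $p=p_0+\sigma\xi$, and $X=(\text{count}/n-p_0)/\sigma$. Hoeffding's inequality bounds each tail $\Pr_\xi(\pm(X-\xi)\ge t)$ by $K^{-t^2}$.

We show that $n$ cases eventually fail if $U(a)<\beta$ and eventually suffice if $U(a)>\beta$. Extra cases can be ignored, so this and Proposition 2 give the asymptotic formula.

**Turn a validator into a competitor.** Suppose $n$ cases suffice along a subsequence, and fix $a'\in(a,1)$. Eventually $p_1=p_0+\sigma a'>\frac12$. Lemmas 4 and 5 give a statistic with $|\phi|\le17K$ and $\mathbb E_\xi\phi^2\le17K$ for $\xi\le0$.

For $\xi>0$, let $Y$ be the likelihood ratio of $\Pr_\xi$ to $\Pr_0$. A second-order expansion for one trial gives $\mathbb E_0Y^\mu=K^{\mu(\mu-1)\xi^2+o(1)}$, uniformly for bounded $\xi$ and $\mu\in[1,2]$. Let $\mu'\ge2$ be conjugate to $\mu$. Interpolating the two bounds on $\phi$ gives $\|\phi\|_{L^{\mu'}(\Pr_0)}\le(17K)^{1/\mu}$. Hölder's inequality and (3) now give
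$$\mathbb E_\xi|\phi|\le K^{V(\xi)+o(1)}.$$
The same bound holds for $\xi\le0$ by Cauchy–Schwarz.

For complex $p=p_0+\sigma z$ with $z$ bounded, we have $(|p|+|1-p|)^n=K^{y^2+o(1)}$. Also $|p|/(|p|+|1-p|)=p_0+\sigma\xi$ with $\xi=x+o(1)$. Taking absolute values in the binomial sum for $g$ yields, uniformly on discs,
$$|g(p_0+\sigma z)|\le(|p|+|1-p|)^n\,\mathbb E_\xi|\phi|\le K^{y^2+V(x)+o(1)}.$$
For any $R$ and $s>0$, the function $\kappa^{-1}\log\max\{|g(p_0+\sigma z)|,1\}-s$ therefore eventually belongs to $\mathcal U_R$. Its value at $a'$ tends to $\beta-s$. Hence $U(a')\ge\beta$, and continuity gives $U(a)\ge\beta$. This proves the lower bound.

**Turn a competitor into an entire function.** Now suppose $U(a)>\beta$. Choose $0<s<\frac1{10}$ with $U(a)>\beta+8s$. Put $R_1=2+\sqrt{3/s}$ and $R=10R_1/s$.

For each $b\in[a,1]$, choose $u_b\in\mathcal U_R$ with $u_b(b)>\beta+8s$. The subharmonic function $v_b=(1-3s)u_b-s\operatorname{Re}z^2-s$ satisfies
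$$v_b\le y^2+V(x)-s|z|^2-2s\ \text{ for }|z|\le R,\qquad v_b\le-s\ \text{ on }[-R,0],\qquad v_b(b)>\beta+3s.$$

We use Bremermann's approximation theorem (Bremermann, 1956; see also Sibony, 1975). It states that, on any closed disc, a continuous subharmonic function on $\mathbb C$ is a uniform limit of finite maxima of functions $t\log|F|$, with $F$ entire and $t>0$. It provides $t_b$ and $F_b$ with $t_b\log|F_b|\le v_b+s/2$ for $|z|\le R$ and $t_b\log|F_b|>\beta+2s$ near $b$.

Finitely many of these neighborhoods cover $[a,1]$. None of these choices depends on $K$. Summing over that finite cover, define
$$W(z)=\sum_b\Big(F_b(z)\overline{F_b(\bar z)}\Big)^{\lfloor t_b\kappa/2\rfloor}.$$
This entire function is nonnegative on $\mathbb R$. For large $K$,
$$W\le1\text{ on }[-R,0],\qquad W\ge2K^{\beta+s}\text{ on }[a,1],\qquad|W(z)|\le K^{y^2+V(x)-s|z|^2-s}\text{ for }|z|\le R.\tag{9}$$

**Truncate its Taylor series.** Let $W_d$ be the Taylor polynomial at $0$ of degree $d=\lfloor2(1-s)R^2\kappa\rfloor$. Note that $d=o(n)$. Put $R'=\sqrt{1-s}\,R+R_1<R$. Cauchy's estimate on $|z|=R$ gives, for $|z|\le R'$,
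$$|W-W_d|(z)\le CK^{\,1+(1-s)R^2(1+2\log(|z|/R))},$$
where $C$ does not depend on $K$.

For $|z|\le R/2$, the exponent is at most $-2$. For $|z|\ge R/2$, it is at most $1+(1-s)|z|^2$, which is at most $|z-\xi|^2-2$ whenever $|\xi|\le R_1$. Hence, for large $K$,
$$|W-W_d|(z)\le K^{|z-\xi|^2-1}\qquad(|z|\le R',\ \xi\in[-R_1,R_1]).\tag{10}$$

**Bound the second moment.** Let $\phi$ be the statistic with $\mathbb E_\xi\phi=W_d(\xi)$. Fix $|\xi|\le R_1$, put $p=p_0+\sigma\xi$, and let $c_i$ be the Taylor coefficients of $W_d$ at $\xi$. Expanding $\phi$ in orthogonal products of the centered trials gives
$$\mathbb E_\xi\phi^2=\sum_{i\le d}c_i^2\,\frac{(p(1-p))^i}{\sigma^{2i}\binom ni}\le K^{o(1)}\sum_{i\le d}c_i^2\Big(\frac i{2e\kappa}\Big)^i.$$
The inequality uses Stirling's formula and $d^2/n=o(\kappa)$. Bound $c_i$ by Cauchy's estimate on the circle of radius $\sqrt{i/(2\kappa)}$ about $\xi$, which lies in $|z|\le R'$. With (9) and (10), this gives
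$$\mathbb E_\xi\phi^2\le K^{o(1)}\Big(K^{-1}+\sup_xK^{V(x)-(x-\xi)^2-sx^2-s}\Big)^2.\tag{11}$$

In (3), choose $\mu=2$ for $\xi\le0$, $\mu=2/(1+\xi)$ for $0<\xi<1$, and $\mu=1$ for $\xi\ge1$. This bounds $V(x)-(x-\xi)^2$ by $\frac12$ for $\xi\le0$ and by $1-\frac12(1-\xi)_+^2$ for $\xi>0$.

Since $\kappa\to\infty$ and $\kappa/n\to0$, the binomial moderate-deviation estimate gives
$$\Pr\nolimits_\xi(X\ge1)\ge K^{-(1-\xi)_+^2-o(1)}\quad\text{uniformly for }\xi\ge0.\tag{12}$$
Thus, for large $K$ and $|\xi|\le R_1$,
$$\mathbb E_\xi\phi^2\le K^{-s/2}\big(K+K^2\Pr\nolimits_\xi(X\ge1)\big).\tag{13}$$
The exponent inside the supremum in (11) is also at most $1-s\xi^2/2$. Hence $\mathbb E_\xi\phi^2\le1$ for $R_1-2\le|\xi|\le R_1$.

**Restrict the statistic to a window.** Put $\tilde\phi=\phi\,\mathbf 1\{|X|\le R_1\}$. For $|\xi|\le R_1-2$, Cauchy–Schwarz, Hoeffding's inequality and (10) give $|\mathbb E_\xi\tilde\phi-W(\xi)|\le3/K$.

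For $|\xi|>R_1$, each count in the window is at most as likely as it is at the nearer endpoint $\pm R_1$. Hence $\mathbb E_\xi\tilde\phi^2\le1$ whenever $|\xi|\ge R_1-2$.

It follows that $\tilde\phi$ satisfies (13) for every $\xi$. Its mean is at least $-1$ everywhere, at most $2$ for $\xi\le0$, and at least $K^{\beta+s}$ on $[a,1]$.

**Separate good and harmful laws.** Suppose that, along a subsequence, a good $G_0$ and an $\varepsilon$-harmful $G_1$ have count laws with $H^2(Q_0,Q_1)\le K^{-1+s/4}$. Hoeffding's inequality gives $Q_0(X\ge1)\le1/K$. By (4), $Q_1(X\ge1)\le4K^{-1+s/4}$.

By (12) and $\beta+8s<1$, the law $G_1$ puts mass $o(\varepsilon)$ on $\xi\ge1$. Every $p>\frac12$ has $\xi>a$, so $G_1$ eventually puts mass at least $\varepsilon/2$ on $\xi\in[a,1]$. Therefore
$$\mathbb E_{Q_1}\tilde\phi-\mathbb E_{Q_0}\tilde\phi\ge\tfrac\varepsilon2K^{\beta+s}-3\longrightarrow\infty.$$
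However, (13) bounds both second moments by $5K^{1-s/4}$. By (4), the square of this difference is at most $20$, a contradiction.

Thus $h(\gamma,\varepsilon)\ge K^{-1+s/4}$ for large $K$. Since $N=K^{1-o(1)}$, Lemma 4 shows that $n$ cases suffice.

**Identify the boundary.** The two closed forms follow by inverting those in Proposition 2, with $\beta_0=\frac12+a_0^2$. In the present limit, the last term of (2) dominates and equals $(\beta^4+o(1))\gamma^{-2}\log K$. The constants in Theorem 1 are universal, so $\rho(\beta)=\Theta(\beta^4)$. ∎
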